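# Hidden Convexity in Structured Gene-Environment Interaction Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured gene-environment (G-E) interaction analysis writes the effects of a gene as a product and smooths the factors along a chromosome or over a network. The objective is nonconvex, and existing theory shows only that a good local minimizer exists, at a rate that does not benefit from the structure. We replace the smoothed factor by a small positive semidefinite matrix and use ridge penalties with an arbitrarily small linear term. For every weighted network, every data set and every smooth convex loss bounded below, the new objective has exactly one stationary point, and alternating minimization converges to it.

The structure also provably reduces the sample size. Assume independent, sub-Gaussian, well-conditioned G and E factors, a bounded signal-to-noise ratio, and a mild growth condition on the number $q$ of E factors. Suppose that $s$ of $p$ SNPs have effects, that they lie in $R$ unknown regions, and that the SNPs of a region share their ratios of interactions to main effect. Then the estimator is consistent once $n\gg s+R(q+\log p)$, whereas sparsity alone requires $n\gg s(q+\log p)$. For bounded $q$, a multistage version has squared error of order $(s+R\log p)/n$. Both results are optimal for Gaussian designs when $s\le\sqrt p$. Analogous matching bounds hold on every network, after a diagonal rescaling and with smoothing that is not too strong.

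## 1 Introduction

Joint G-E interaction analysis fits the main effects of many genes, and their interactions with environmental exposures, in one regression model. Two kinds of prior knowledge help with the dimension. One is the hierarchy, under which a gene interacts only if it has a main effect. The other is that neighboring genes, on a chromosome or in a network, tend to act together.

Wu, Zhang and Ma (2018) combined the two. Following Choi, Li and Zhu (2010), they write an interaction as $\eta_{kj}=\beta_j\gamma_{kj}$, where $\beta_j$ is the main effect. They apply the minimax concave penalty (MCP; C.-H. Zhang, 2010) and a quadratic smoothing penalty to the factors, and they minimize by alternation. Smoothing the ratios $\gamma_{kj}$, rather than the interactions, is the distinctive step. Recoding an allele changes the signs of $\beta_j$ and $\eta_{kj}$ but leaves their ratio unchanged.

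Their theory leaves two questions open. It establishes that some local minimizer is consistent, but not that an algorithm finds it. Its conclusions also hold with no smoothing at all, so they do not say what the structure contributes.

Related work does not answer these questions. Penalties that smooth the coefficients themselves have a convex smoothing term (Li and Li, 2008; Huang, Ma, Li and Zhang, 2011; Hebiri and van de Geer, 2011), but they require neighboring effects to be similar. Products with unstructured ridge penalties reproduce the lasso and group lasso (Hoff, 2017; Kolb et al., 2023). Hoff also proposed structured quadratic penalties on the factors, with an algorithm for finding local minima. Convex penalties can be built from auxiliary variances (Micchelli, Morales and Pontil, 2013) or from one auxiliary matrix shared by all tasks (Argyriou, Evgeniou and Pontil, 2008), and our construction is of this variational type. For clustered supports, a sample size of order $s+R\log p$ is attainable by other methods (Huang, Zhang and Metaxas, 2011; Hegde, Indyk and Schmidt, 2015). These methods do not exploit shared ratios.

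In this article, we answer both questions for a modified decomposition. With a vector as the smoothed factor, even evaluating the induced ridge penalty is NP-hard. With a positive semidefinite matrix as the factor, the penalty grows by at most a factor $\sqrt2$ and the problem becomes convex on every network. The reason is Lieb's concavity theorem. The scalar case is the classical convexity of the Dirichlet energy of a square root (Lieb and Loss, 2001). We then bound the error of the computed estimator, under the design conditions of Section 2.2, and give matching lower bounds in the two settings of Section 3.

## 2 Methods

Subject $i$ has response $Y_i$, G measurements $X_i\in\mathbb R^p$ and E measurements $Z_{i1},\dots,Z_{iq}$. Put $m=q+1$ and $z_i=(1,Z_{i1},\dots,Z_{iq})'$. The model is
$$
Y_i=z_i'\alpha+X_i'\Theta z_i+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}
$$
Row $j$ of the $p\times m$ matrix $\Theta$ is the vector $\theta_j=(\beta_j,\eta_{1j},\dots,\eta_{qj})'$. Under the hierarchy, $\theta_j=\beta_j(1,\gamma_{1j},\dots,\gamma_{qj})'$, and we write $\gamma_k=(\gamma_{k1},\dots,\gamma_{kp})'$. The *support* of $\Theta$ is its set of nonzero rows. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|$.

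**Describing the structure.** Throughout, $A$ is a symmetric positive definite $p\times p$ matrix with $A_{jl}\le0$ for $j\ne l$. Given vectors or matrices $\Gamma_1,\dots,\Gamma_p$, define
$$
\mathcal E(\Gamma)=\sum_{j,l}A_{jl}\langle\Gamma_j,\Gamma_l\rangle .
$$
The main example is $A=I+\lambda_2J$, where $J$ is the Laplacian of a network with weights $w_{jl}\ge0$. Then
$$
\mathcal E(\Gamma)=\sum_j\|\Gamma_j\|^2+\lambda_2\sum_{j<l}w_{jl}\|\Gamma_j-\Gamma_l\|^2. \tag{2}
$$
Normalized Laplacians with nonnegative weights also qualify.

**The decomposition.** The direct way to let neighbors share ratios is to write $\theta_j=b_jv_j$, with a scalar $b_j$ and a smoothed vector $v_j$. We write instead $\theta_j=\Gamma_ju_j$, with $u_j\in\mathbb R^m$ and a smoothed $m\times m$ matrix $\Gamma_j\succeq0$. The two choices induce the penalties
$$
\Omega_{\rm vec}(\Theta)=\tfrac12\inf_{\theta_j=b_jv_j}\{|b|^2+\mathcal E(v)\},\qquad
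\Omega(\Theta)=\tfrac12\inf_{\theta_j=\Gamma_ju_j,\ \Gamma_j\succeq0}\{\|u\|^2+\mathcal E(\Gamma)\}.
$$

**Proposition 1.** *(a) $\Omega$ is a norm, and $\Omega\le\sqrt2\,\Omega_{\rm vec}$.*

*(b) For some constant $c>0$, computing $\Omega_{\rm vec}(\Theta)$ from $(A,\Theta)$ to within $c/p^3$ is NP-hard, even for $q=1$ and $A$ of the form (2).*

For $A=I$, $\Omega$ is the group lasso penalty. If all $\Gamma_j$ are forced to be equal, it is a multiple of the nuclear norm. In every case it is unchanged when a row of $\Theta$ changes sign.

Let $L(\Theta)=\min_\alpha\frac1{2n}\sum_i(Y_i-z_i'\alpha-X_i'\Theta z_i)^2$. The proposed objective is
$$
Q(u,\Gamma)=L(\Theta)+\frac{\lambda_1}{2}\Big\{\|u\|^2+\mathcal E(\Gamma)-2\zeta\sum_j\operatorname{tr}\Gamma_j\Big\},
\qquad\theta_j=\Gamma_ju_j,\quad 0\preceq\Gamma_j\preceq\sqrt{r\lambda_1}\,I. \tag{3}
$$
Here $\lambda_1>0$, $r\in(0,\infty]$, and $\zeta>0$ may be arbitrarily small. We use (3) in two ways.

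- The *one-stage estimator* $\hat\Theta$ minimizes (3) with $r=\infty$.
- The *multistage estimator* has $r<\infty$ and starts at $\Theta^{(0)}=0$. Its next iterate $\Theta^{(t+1)}$ minimizes (3) with $L(\Theta)$ replaced by $L(\Theta)-\langle\Theta^{(t)},\Theta\rangle/r$.

The second is a multistage convex relaxation, in the spirit of T. Zhang (2010), of a network version of the MCP. For $A=I$ and $\zeta=0$, that penalty is exactly the group MCP.

### 2.1 Computation

Objective (3) is minimized as follows.

**Step 1.** Choose any feasible $\Gamma$, for example zero.

**Step 2.** Minimize $Q$ over $u$. This is a ridge regression.

**Step 3.** Minimize $Q$ over $\Gamma$. This is a ridge regression with semidefinite constraints.

**Step 4.** Return to Step 2.

A feasible point is called *stationary* if the derivative of $Q$ is nonnegative in every feasible direction.

**Theorem 1.** *Let $L$ be any continuously differentiable convex function, assumed bounded below if $r=\infty$.*

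*(a) Where all $\Gamma_j\succ0$, $Q$ is a strictly convex function of $(\Theta,\Gamma_1^2,\dots,\Gamma_p^2)$.*

*(b) $Q$ has exactly one stationary point, and it is the global minimizer.*

*(c) Steps 1–4 converge to this point from every starting value.*

All proofs are in the Appendix. Theorem 1 places no condition on the data or on the amount of smoothing. It covers each stage of the multistage estimator, and also the weighted least squares loss used for censored survival outcomes.

### 2.2 Statistical properties

The matrix $K=A^{-1}$ has nonnegative entries. Define
$$
\kappa=\max_jK_{jj},\qquad\bar\kappa=\max_j\sum_lK_{jl},\qquad\nu^2=\bar\kappa+\kappa(m+\log p).
$$
The quantity $\nu$ is the noise level seen by the penalty. Under (2), $\bar\kappa=1$, and $\kappa$ decreases with $\lambda_2$. Smoothing therefore discounts both the number of exposures and the multiplicity term $\log p$.

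The size of the signal is measured by
$$
\operatorname{Cap}(S)=\min\{\phi'A\phi:\ \phi\in[0,1]^p,\ \phi_j=1\text{ for }j\in S\},\qquad
d(\Theta)=\frac{\Omega(\Theta)^2}{\|\Theta\|^2}.
$$

**Proposition 2.** *Let $\Theta\neq0$ have support $S$.*

*(a) $1/\kappa\le d(\Theta)\le m\operatorname{Cap}(S)$.*

*(b) If $S$ is covered by disjoint sets $S_1,\dots,S_R$, and the rows in each set are multiples of one vector, then $d(\Theta)\le\sum_{t=1}^R\operatorname{Cap}(S_t)$.*

*(c) Under (2) and the hierarchy, for any choice of ratios at the null genes,*
$$
d(\Theta)\le\operatorname{Cap}(S)+2\lambda_2\sum_{k=1}^q\gamma_k'J\gamma_k .
$$

*(d) $\operatorname{Cap}$ is monotone and subadditive, and $\operatorname{Cap}(S)\ge1/\kappa$. If $K$ has constant diagonal, each single gene has capacity $1/\kappa$.*

The last term in (c) has the form of the penalty that Wu, Zhang and Ma place on the ratios.

Let $\Theta^0$ be the true value, and fix $\delta\in(0,1)$ and $C_0\ge1$. We use four conditions.

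**(C1)** The subjects are iid. The variables $X_i$, $z_i$ and $\varepsilon_i$ are independent, with $EX_i=0$ and $E\varepsilon_i=0$.

**(C2)** For all unit vectors $a$, the sub-Gaussian norms of $a'X_i$, $a'z_i$ and $\varepsilon_i/\sigma$ are at most $C_0$. Also $EX_iX_i'\succeq I/C_0$ and $Ez_iz_i'\succeq I/C_0$.

**(C3)** $n,p\ge3$, and $m\log n\le c_1n$ for a sufficiently small constant $c_1$.

**(C4)** $\lambda_1=C_1\sigma\nu/\sqrt n$ for a sufficiently large constant $C_1$, and $\zeta^2\le\lambda_1/(p\nu^4)$.

Condition (C2) allows discrete and correlated G measurements. No minimum effect size is required. The requirements on $c_1$ and $C_1$ depend only on $\delta$ and $C_0$. Below, $c$ and $C$ are positive constants that depend only on $\delta$, $C_0$ and $C_1$.

**Theorem 2.** *Under (C1)–(C4), with probability at least $1-\delta$,*
$$
\|\hat\Theta-\Theta^0\|^2\le C\left\{\frac{\sigma\nu\,\Omega(\Theta^0)}{\sqrt n}+\frac{\nu^2\Omega(\Theta^0)^2}{n}+\frac{\sigma^2m}{n}\right\}.
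$$

Proposition 2(a) gives $m\le\nu^2d(\Theta^0)$. So the bound is $o(\|\Theta^0\|^2)$ as soon as
$$
n\gg\nu^2\,d(\Theta^0)\,\big(1+\sigma^2/\|\Theta^0\|^2\big).
$$

**Theorem 3.** *Assume (C1)–(C4), and let $S\ne\emptyset$ be the support of $\Theta^0$. Suppose that $r\ge C(1+\|\Theta^0\|^2/\sigma^2)$ and $n\ge Crm\nu^2\operatorname{Cap}(S)$. Then, with probability at least $1-\delta$, for all $t\ge0$,*
$$
\|\Theta^{(t)}-\Theta^0\|^2\le2^{-t}\|\Theta^0\|^2+Cr\,\frac{\sigma^2m\nu^2\operatorname{Cap}(S)}{n}.
$$

The lower bound holds for all estimators, whatever their computational cost.

**Theorem 4.** *Let $X_i$, $(Z_{i1},\dots,Z_{iq})$ and $\varepsilon_i/\sigma$ be independent and standard Gaussian. Fix $RN$ disjoint sets of $\ell$ genes each, with $N\ge2^{16}$. Let $\mathcal M$ consist of the hierarchical $\Theta$ with $\|\Theta\|\le B$ that are supported on $R$ of these sets and have constant ratios on each. Then every estimator $\tilde\Theta$ satisfies*
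$$
\sup_{\Theta\in\mathcal M}\Pr\left(\|\tilde\Theta-\Theta\|^2\ge c\min\Big\{B^2,\ \frac{\sigma^2R(\ell+m+\log N)}{n}\Big\}\right)\ge\frac12,
$$
*where $c$ is an absolute constant.*

## 3 Examples

In this section the upper bounds assume (C1)–(C4) and $\|\Theta^0\|\le C_0\sigma$, and they hold with probability at least $1-\delta$. The lower bounds refer to the Gaussian design and to large $p$, and they hold in the sense of Theorem 4 with $B=\sigma$. The multistage estimator uses a large constant $r$ and $t\ge\log_2n$ stages.

### 3.1 SNP data

Join consecutive SNPs by edges of weight one. Let $h=\lceil m+\log p\rceil$, assume $h\le p$, and take $\lambda_2=h^2$. This choice uses no knowledge of the signal.

**Corollary 1.** *Suppose that the support of $\Theta^0$ is covered by $R$ disjoint intervals of total length $s$. Put $x=\{s+R(q+\log p)\}/n$.*

*(a) If the ratios are constant on each interval, then $\|\hat\Theta-\Theta^0\|^2\le C\sigma^2(\sqrt x+x)$.*

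*(b) For arbitrary ratios and $x\le c$, we have $\|\Theta^{(t)}-\Theta^0\|^2\le C\sigma^2x$. Here $c$ and $C$ also depend on $q$.*

*(c) If $s=R\ell\le\sqrt p$ for an integer $\ell$, every estimator has worst-case squared error at least $c\sigma^2\min(1,x)$ over the class in (a).*

Thus $n\gg s+R(q+\log p)$ is necessary and sufficient for consistency with shared ratios. The cost of the exposures, and of the genome-wide search, is paid once per region. For $s\le\sqrt p$ unstructured SNPs, Theorem 4 with $\ell=1$ requires $n\gg s(q+\log p)$.

The ratios may also vary smoothly. Let $H$ be the second-difference matrix of the spline penalty used by Wu, Zhang and Ma. If each $\gamma_k$ vanishes at both ends of the chromosome, summation by parts and Proposition 2(c) give
$$
d(\Theta^0)\le s+4Rh+2h^2\sum_k|\gamma_k|\,|H\gamma_k| .
$$

For identification, suppose that exactly $s$ rows are nonzero, each with norm at least $b_0$. Report gene $j$, with its main effect and its interactions, when $|\theta_j^{(t)}|>b_0/2$. Each mistake adds at least $b_0^2/4$ to the squared error. In the setting of (b) with $s\ge R\log p$, there are therefore at most $Cs\sigma^2/(nb_0^2)$ mistakes. This is $o(s)$ once $b_0\gg\sigma/\sqrt n$, with no factor $\sqrt{\log p}$.

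### 3.2 Gene expression data

Take any weighted network. Let $A_0=I+\lambda_2J$, and let $D_0$ be the diagonal part of $A_0^{-1}$. Use the rescaled matrix $A=D_0^{1/2}A_0D_0^{1/2}$, for which $K_{jj}=1$ for all $j$. Choose any $\lambda_2$ with $\bar\kappa\le m+\log p$. All sufficiently small $\lambda_2$ qualify, since $\bar\kappa=1$ at $\lambda_2=0$.

**Corollary 2.** *Let $1\le d\le\sqrt p$ and $x=d(q+\log p)/n$.*

*(a) If $d(\Theta^0)\le d$, then $\|\hat\Theta-\Theta^0\|^2\le C\sigma^2(\sqrt x+x)$.*

*(b) If the support has capacity at most $d$ and $x\le c$, then $\|\Theta^{(t)}-\Theta^0\|^2\le C\sigma^2x$. Here $c$ and $C$ also depend on $q$.*

*(c) Over either class, every estimator has worst-case squared error at least $c\sigma^2\min(1,x)$.*

By Proposition 2, neither $d(\Theta^0)$ nor the capacity exceeds the number of active genes. So a wrong network does not worsen these bounds, beyond a constant, relative to $A=I$.

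A correct network can improve them substantially. Consider a module with common ratios whose members $l$ satisfy $K_{jl}\ge1/2$ for some gene $j$. Let $e$ be the unit vector along its rows. The choice $\Gamma_l=K_{jl}ee'$ shows that $R$ such modules have $d(\Theta^0)\le4R$, however many genes they contain. The lower bound in (c) uses isolated genes, so modules are no harder to estimate than single genes.

The leading term of Theorem 2 is also sharp in this setting. Suppose that $R=\lfloor\omega\sqrt n/(\sigma\nu)\rfloor$ lies in $[1,\sqrt p]$. Theorem 4 with $\ell=1$ and $B=\omega/\sqrt R$ then gives the lower bound $c\sigma\nu\omega/\sqrt n$ on $\{\Omega\le\omega\}$.

## 4 Discussion

Smoothing a factor of the genetic effects need not create local minima. With a matrix factor, it gives a convex problem on every network, and the gain from the structure can be quantified.

The estimator differs from that of Wu, Zhang and Ma, and we make no claim about the local minima of their objective. It does not produce exact zeros, so selection requires thresholding. It also does not exploit similarity of the main effects.

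Some questions remain. For growing $q$ and shared ratios, we obtain the optimal sample size, but Corollary 1 leaves a gap between $\sqrt x$ and $x$ in the error. Theorem 1 gives no iteration count for the alternating algorithm. Dependence between G and E, and numerical performance, have not been studied here.

## Appendix

### Proof of Theorem 1

We use the following case of Lieb's (1973) theorem, due to Wigner and Yanase: *the map $(M,N)\mapsto\operatorname{tr}(M^{1/2}N^{1/2})$ is jointly concave on pairs of positive semidefinite matrices.*

(a) Put $M_j=\Gamma_j^2\succ0$. The constraint becomes $M_j\preceq r\lambda_1I$, which is convex. The expression in braces in (3) equals
$$
\sum_j\theta_j'M_j^{-1}\theta_j+\sum_jA_{jj}\operatorname{tr}M_j-\sum_{j\ne l}|A_{jl}|\operatorname{tr}(M_j^{1/2}M_l^{1/2})-2\zeta\sum_j\operatorname{tr}M_j^{1/2}. \tag{A1}
$$
The first sum is convex, because $\theta'M^{-1}\theta=\max_x(2x'\theta-x'Mx)$. The second is linear, and the third term is convex by Lieb's theorem. The last term is strictly convex in $M$, and the first is strictly convex in $\Theta$ for fixed $M$. Hence (A1) is strictly convex.

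(b) Since $\|K\|_{\rm op}\le\bar\kappa$, we have $\mathcal E(\Gamma)\ge\|\Gamma\|^2/\bar\kappa$. If $r=\infty$, then $Q$ is coercive because $L$ is bounded below. If $r<\infty$, it is coercive because $\Gamma$ is bounded and $L$ has an affine minorant. So a global minimizer exists, and it is stationary.

Let $(u,\Gamma)$ be any stationary point, and put $g_j=-\partial L/\partial\theta_j$. Stationarity in $u_j$ gives $\lambda_1u_j=\Gamma_jg_j$. Suppose that $\Gamma_jx=0$ for a unit vector $x$. Then $x'u_j=0$. Adding a small positive multiple of $xx'$ to $\Gamma_j$ is feasible, and the derivative of $Q$ in this direction is
$$
-(g_j'x)(x'u_j)+\lambda_1\Big(\sum_{l\ne j}A_{jl}\,x'\Gamma_lx-\zeta\Big)\le-\lambda_1\zeta<0 .
$$
This is a contradiction. Hence all $\Gamma_j\succ0$ at every stationary point.

On that set, $(u,\Gamma)\mapsto(\Theta,M)$ is a diffeomorphism. A segment in $(\Theta,M)$ from a stationary point to another such feasible point is therefore a smooth feasible curve in $(u,\Gamma)$. Along it, $Q$ has nonnegative initial derivative and is strictly convex. So the endpoint has a strictly larger value. This rules out two distinct stationary points.

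(c) $Q$ is strongly convex in each block, uniformly in the other block. Each step therefore lowers $Q$ by at least a constant times its squared length. The iterates are bounded, and the step lengths tend to zero. The optimality conditions of both blocks pass to the limit along any convergent subsequence. Every limit point is thus stationary, and (b) gives convergence. ∎

### Proofs of Propositions 1 and 2

Rescaling $(u,\Gamma)$ to $(tu,\Gamma/t)$ shows that
$$
\Omega(\Theta)=\inf\{\|u\|\,\mathcal E(\Gamma)^{1/2}:\ \theta_j=\Gamma_ju_j,\ \Gamma_j\succeq0\}. \tag{A2}
$$

**Lemma A1.** *For all $p\times m$ matrices $G$ and $\Theta$, $\langle G,\Theta\rangle\le\lambda_{\max}(K\circ GG')^{1/2}\,\Omega(\Theta)$, where $\circ$ is the entrywise product.*

*Proof.* Write $\mu=\lambda_{\max}(K\circ GG')$. Let $G$ have rows $g_j$ and columns $G_a$. For $\psi_j\in\mathbb R^m$ and $x\in\mathbb R^p$, the Cauchy–Schwarz inequality gives
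$$
\sum_jx_j\,g_j'\psi_j\le\mathcal E(\psi)^{1/2}\Big\{\sum_a(x\circ G_a)'K(x\circ G_a)\Big\}^{1/2}\le\mathcal E(\psi)^{1/2}\mu^{1/2}|x| .
$$
So $\sum_j(g_j'\psi_j)^2\le\mu\,\mathcal E(\psi)$. Summing over the columns of the $\Gamma_j$ gives $\sum_j|\Gamma_jg_j|^2\le\mu\,\mathcal E(\Gamma)$. Now use $\langle G,\Theta\rangle=\sum_j(\Gamma_jg_j)'u_j$ and (A2). ∎

Since $\mu\le\operatorname{tr}(K\circ GG')\le\kappa\|G\|^2$, taking $G=\Theta$ gives
$$
\Omega(\Theta)\ge\|\Theta\|/\sqrt\kappa. \tag{A3}
$$

**Proposition 1(a).** The infimum defining $\Omega$ may be restricted to $\Gamma_j\succ0$. Indeed, we may take $u_j$ in the range of $\Gamma_j$ and then raise the zero eigenvalues slightly. So $\Omega$ is a partial infimum of one half of (A1) with $\zeta=0$, and it is convex. It is finite, even and homogeneous, and it is positive by (A3). Hence it is a norm.

Given $\theta_j=b_jv_j$, take $\Gamma_j=v_jv_j'/|v_j|$ and $u_j=b_jv_j/|v_j|$, with both zero if $v_j=0$. Let $c_{jl}$ be the cosine of the angle between $v_j$ and $v_l$. We have $c_{jl}^2\ge2c_{jl}-1$, with equality for $j=l$. Therefore
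$$
\mathcal E(\Gamma)=\sum_{j,l}A_{jl}|v_j||v_l|c_{jl}^2\le2\mathcal E(v)-\sum_{j,l}A_{jl}|v_j||v_l|\le2\mathcal E(v).
$$
Now apply (A2).

**Proposition 1(b).** We reduce from maximum cut. Take a graph with $k$ edges, and replace each edge by a path of three edges. Set $\theta_j=(1,0)'$ at the original vertices. At the two interior vertices of each path, set $\theta_j=(3/5,4/5)'$ and $(-3/5,4/5)'$. Writing $v_j=t_j\theta_j$,
$$
2\Omega_{\rm vec}(\Theta)=2p+\min_t\Big\{\sum_j(t_j-1/t_j)^2+\lambda_2f(t)\Big\},\qquad f(t)=\sum_{j\sim l}|t_j\theta_j-t_l\theta_l|^2 .
$$
The inner products along a path are $3/5$, $7/25$ and $-3/5$. Optimizing the interior signs shows that the minimum of $f$ over sign vectors is
$$
f^*=\tfrac{76}{25}k+\tfrac{28}{25}(k-\text{maximum cut}).
$$
On sign vectors, $f\le12k$. So the minimizer has $\big||t_j|-1\big|\le\tau:=\sqrt{12k\lambda_2}$ for all $j$. If $\tau\le1$, replacing $t$ by its signs changes $f$ by at most $36k\tau$. Take $\lambda_2$ to be a small constant times $k^{-3}$. Then $(2\Omega_{\rm vec}-2p)/\lambda_2$ is within $1/4$ of $f^*$. Since $k\le p$, accuracy $c/p^3$ determines the maximum cut.

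**Proposition 2.** Let $\phi$ attain $\operatorname{Cap}(S)$.

(a) The lower bound is (A3). For the upper bound, take $\Gamma_j=\phi_jI$ and $u_j=\theta_j$ in (A2).

(b) Let $\Theta_t$ keep the rows in $S_t$, which are multiples of a unit vector $e$. Use the minimizer $\phi$ for $S_t$, with $\Gamma_j=\phi_jee'$ and $u=\Theta_t$. This gives $\Omega(\Theta_t)\le\operatorname{Cap}(S_t)^{1/2}\|\Theta_t\|$. Sum over $t$ and apply Cauchy–Schwarz.

(c) Let $e_j$ be the unit vector along $(1,\gamma_{1j},\dots,\gamma_{qj})'$. Take $\Gamma_j=\phi_je_je_j'$ and $u_j=\theta_j$. Then
$$
\mathcal E(\Gamma)=\phi'A\phi+2\lambda_2\sum_{j<l}w_{jl}\phi_j\phi_l\{1-(e_j'e_l)^2\}.
$$
The sine of the angle between two vectors of length at least one is at most their distance. So $1-(e_j'e_l)^2\le\sum_k(\gamma_{kj}-\gamma_{kl})^2$.

(d) Monotonicity is clear. Since $A_{jl}\le0$ off the diagonal, the rearrangement inequality gives $\mathcal E(\phi\vee\psi)+\mathcal E(\phi\wedge\psi)\le\mathcal E(\phi)+\mathcal E(\psi)$. This implies subadditivity. The lower bound follows from $\phi_j^2\le K_{jj}\,\phi'A\phi$. If the diagonal is constant, $\phi_l=K_{jl}/\kappa$ is feasible for $\{j\}$ and attains $1/\kappa$. ∎

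### Proofs of Theorems 2 and 3

Let $\Omega^*$ be the dual norm of $\Omega$. The first lemma adapts the moment comparison of Bandeira and van Handel (2016).

**Lemma A2.** *If $G$ is a $p\times m$ standard Gaussian matrix, then $E\,\Omega^*(G)\le C\nu$.*

*Proof.* Let $a=\lceil\log p\rceil$. With $j_{a+1}=j_1$,
$$
E\operatorname{tr}(K\circ GG')^a=\sum_{j_1,\dots,j_a}\ \prod_{t=1}^aK_{j_tj_{t+1}}\ E\prod_{t=1}^ag_{j_t}'g_{j_{t+1}} .
$$
The last expectation depends only on the partition $\pi$ of $\{1,\dots,a\}$ by equal indices. Call it $c_\pi$. It is a sum of moments of independent standard normals, so $c_\pi\ge0$.

Suppose that $\pi$ has $b$ blocks. The closed walk connects the blocks, so $b-1$ of its steps form a spanning tree. Bound each other factor $K_{jl}$ by $\kappa$. Then sum over the indices, removing the leaves of the tree one at a time. The total weight of $\pi$ is at most $p\,\bar\kappa^{\,b-1}\kappa^{a-b+1}$.

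Let $\tilde G$ be an $N\times m$ standard Gaussian matrix, with $N=\lceil\bar\kappa/\kappa\rceil+a$. In $E\operatorname{tr}(\tilde G\tilde G')^a$, the coefficient of $c_\pi$ is
$$
N(N-1)\cdots(N-b+1)\ge N(\bar\kappa/\kappa)^{b-1}.
$$
Hence
$$
E\operatorname{tr}(K\circ GG')^a\le\frac pN\,\kappa^a\,E\operatorname{tr}(\tilde G\tilde G')^a\le p\,\kappa^aE\|\tilde G\|_{\rm op}^{2a}.
$$
Gaussian concentration gives $(E\|\tilde G\|_{\rm op}^{2a})^{1/(2a)}\le\sqrt N+\sqrt m+C\sqrt a$. Also $K\circ GG'\succeq0$ and $p^{1/(2a)}\le\sqrt e$. The claim follows from Lemma A1. ∎

For $D=(\Delta_\alpha,\Delta)\in\mathbb R^m\times\mathbb R^{p\times m}$, define
$$
f_i(D)=z_i'\Delta_\alpha+X_i'\Delta z_i,\qquad|D|^2=|\Delta_\alpha|^2+\|\Delta\|^2,\qquad\Omega_+(D)=\Omega(\Delta)+\sqrt m\,|\Delta_\alpha|/\nu,
$$
$$
\|D\|_n^2=\frac1n\sum_if_i(D)^2,\qquad\mathcal N(D)=\frac1n\sum_i\varepsilon_if_i(D).
$$

**Lemma A3.** *Let $\rho=c\sqrt n/\nu$ with $c$ small. With probability at least $1-\delta$, the following hold for all $D$:*

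*(i) $\mathcal N(D)\le\lambda_1\Omega_+(D)/4$;*

*(ii) if $\Omega_+(D)\le\rho|D|$, then $\|D\|_n^2\ge c|D|^2$.*

*Proof.* Let $\xi_i$ be either $\varepsilon_i/\sigma$ or independent random signs. We first show that
$$
E\sup_{\Omega_+(D)\le1}\frac1n\sum_i\xi_if_i(D)\le\frac{C\nu}{\sqrt n}. \tag{A4}
$$
The part involving $\Delta_\alpha$ is at most $\nu m^{-1/2}E|n^{-1}\sum_i\xi_iz_i|\le C\nu/\sqrt n$.

For the other part, condition on $(\xi,z)$ and put $V=\sum_i\xi_i^2z_iz_i'$. The centered process $\Delta\mapsto\sum_i\xi_iX_i'\Delta z_i$ has increments of sub-Gaussian norm at most $C\|V\|_{\rm op}^{1/2}\|\Delta-\tilde\Delta\|$. Talagrand's comparison theorem (Vershynin, 2018, Corollary 8.6.3) bounds its expected supremum over any set by $C\|V\|_{\rm op}^{1/2}$ times the Gaussian width of that set. For the unit ball of $\Omega$, the width is at most $C\nu$ by Lemma A2.

It remains to bound $E\|V\|_{\rm op}$. Put $\xi_*=\max_i\xi_i^2$. For a unit vector $a$, Jensen's inequality gives
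$$
E\big[\exp\{a'Va/(C_0^2\xi_*)\}\mid\xi\big]\le2^{\sum_i\xi_i^2/\xi_*}.
$$
A $1/4$-net of the sphere, of size at most $9^m$, then gives $E\|V\|_{\rm op}\le C(n+m\log n)\le Cn$. This proves (A4). Part (i) follows, with probability at least $1-\delta/2$, from Markov's inequality and (C4).

For (ii), normalize $|D|=1$. By (C1) and (C2), $Ef_i(D)^2\ge C_0^{-2}$ and $Ef_i(D)^4\le C$. So there is a constant $b$ with $E\min\{f_i(D)^2,b^2\}\ge C_0^{-2}/2$. The function $\min(x^2,b^2)$ is $2b$-Lipschitz. By symmetrization, contraction and (A4), the expected largest deviation of its empirical mean over $\Omega_+(D)\le\rho$ is at most $C\rho\nu/\sqrt n$. Markov's inequality gives (ii) with probability at least $1-\delta/2$. ∎

We now work on this event. For a set $S$, put $\bar d=m\operatorname{Cap}(S)+m/\nu^2$. Let $\Delta_{S^c}$ be $\Delta$ with its rows in $S$ set to zero.

**Lemma A4.** *Suppose that $16\bar d\le\rho^2$ and, for some $W\ge0$,*
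$$
\|D\|_n^2+\tfrac12\lambda_1\Omega(\Delta_{S^c})\le\mathcal N(D)+W. \tag{A5}
$$
*Then $|D|^2\le C_2(\lambda_1^2\bar d+W+W^2/\sigma^2)$ for a constant $C_2\ge1$.*

*Proof.* Proposition 2(a) gives $\Omega_+(D)\le\Omega(\Delta_{S^c})+\bar d^{1/2}|D|$. Together with (i), this yields
$$
\|D\|_n^2+\tfrac14\lambda_1\Omega_+(D)\le\tfrac12\lambda_1\bar d^{1/2}|D|+W .
$$
If $\Omega_+(D)\le\rho|D|$, then (ii) gives $|D|^2\le C(\lambda_1^2\bar d+W)$. Otherwise $\rho|D|\le\rho|D|/2+4W/\lambda_1$, so $|D|\le8W/(\lambda_1\rho)\le CW/\sigma$. ∎

**The basic inequality.** Let $F(\Theta)$ be the infimum of the penalty in (3) over feasible factorizations of $\Theta$. As in Proposition 1(a), $F$ is convex. Put
$$
P_\zeta(\Theta)=F(\Theta)-\frac{\|\Theta\|^2}{2r}
=\frac{\lambda_1}2\inf_{\Gamma}\Big\{\sum_j\theta_j'\Big(\Gamma_j^{-2}-\frac I{r\lambda_1}\Big)\theta_j+\mathcal E(\Gamma)-2\zeta\sum_j\operatorname{tr}\Gamma_j\Big\},
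$$
where the infimum is over feasible $\Gamma_j\succ0$. Each term of the first sum is nonnegative. Also
$$
2\zeta\sum_j\operatorname{tr}\Gamma_j\le2\zeta\{pm\bar\kappa\,\mathcal E(\Gamma)\}^{1/2}\le\tfrac12\mathcal E(\Gamma)+2\zeta^2pm\bar\kappa .
$$
With (C4) and $\bar\kappa\le\nu^2$, this gives
$$
\tfrac12P_0-\lambda_1^2m/\nu^2\le P_\zeta\le P_0. \tag{A6}
$$

Consider one stage, with previous iterate $\Theta^{(t)}$, solution $\check\Theta$, and error $D=(\check\alpha-\alpha^0,\check\Theta-\Theta^0)$. Convex optimality gives
$$
\|D\|_n^2\le\mathcal N(D)+F(\Theta^0)-F(\check\Theta)+\langle\Theta^{(t)},\Delta\rangle/r .
$$
Put $e_t=\|\Theta^{(t)}-\Theta^0\|^2$. Substitute the definition of $P_\zeta$ and apply (A6). Using $\langle\Theta^{(t)}-\Theta^0,\Delta\rangle\le e_t+\|\Delta\|^2/4$, we obtain
$$
\|D\|_n^2+\tfrac12P_0(\check\Theta)+\frac{\|\Delta\|^2}{4r}\le\mathcal N(D)+P_0(\Theta^0)+\frac{\lambda_1^2m}{\nu^2}+\frac{e_t}r. \tag{A7}
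$$
For $r=\infty$, the terms with $1/r$ are absent.

**Theorem 2.** Here $P_0=\lambda_1\Omega$, and $\Omega(\hat\Theta)\ge\Omega(\Delta)-\Omega(\Theta^0)$. So (A7) gives (A5) with $S=\emptyset$ and
$$
W=\tfrac32\lambda_1\Omega(\Theta^0)+\lambda_1^2m/\nu^2 .
$$
The condition $16\bar d\le\rho^2$ follows from (C3). Lemma A4 gives the result.

**Theorem 3.** Let $\phi$ attain $\operatorname{Cap}(S)$, and put $U=r\lambda_1^2m\operatorname{Cap}(S)$. The choice $\Gamma_j=\sqrt{r\lambda_1}\,\phi_jI$ gives $P_0(\Theta^0)\le U/2$. Setting rows to zero cannot increase $P_0$, and $\check\Theta_{S^c}=\Delta_{S^c}$. Hence
$$
P_0(\check\Theta)\ge P_0(\Delta_{S^c})\ge\lambda_1\Omega(\Delta_{S^c})-\|\Delta\|^2/(2r).
$$
Also $m/\nu^2\le1/\kappa\le\operatorname{Cap}(S)$. So (A7) gives (A5) with $W=2U+e_t/r$, and $\lambda_1^2\bar d\le2U$.

The hypotheses ensure that $16\bar d\le\rho^2$, $U\le\sigma^2/10$ and $r\ge\max(4C_2,\,2e_0/\sigma^2)$. We show by induction that
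$$
e_t\le2^{-t}e_0+12C_2U .
$$
If this holds at stage $t$, then $W\le5U+\sigma^2/2\le\sigma^2$. Lemma A4 gives
$$
e_{t+1}\le C_2(2U+2W)\le6C_2U+e_t/2,
$$
which completes the induction. ∎

### Proof of Theorem 4

Hoeffding's inequality and a greedy choice give at least $\max(1,e^{\ell/8}/2)$ vectors in $\{\pm\ell^{-1/2}\}^\ell$ whose pairwise inner products are at most $1/2$ in absolute value. Choose such a family in dimension $\ell$ and another in dimension $m$.

Divide the $RN$ sets into $R$ groups of $N$. A *candidate* for a group is a matrix $\varrho\,ab'$ placed on the rows of one of its sets, with $a$ and $b$ from the two families. It is hierarchical and has constant ratios. The number $N_*$ of candidates satisfies $N_*\ge2^{16}$ and $\log N_*\ge(\ell+m+\log N)/8$. Distinct candidates are at distance at least $\varrho$. Take
$$
\varrho^2=\min\{B^2/R,\ \sigma^2\log N_*/(8n)\}.
$$

Choosing one candidate per group gives an element of $\mathcal M$. At most $2^RN_*^{R/2}$ choices differ from a given one in fewer than $R/2$ groups. So there are at least $N_*^{R/4}$ elements of $\mathcal M$ with pairwise squared distances at least $R\varrho^2/2$.

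Set $\alpha=0$. The Kullback–Leibler divergence of each resulting model from the model $\Theta=0$ is $nR\varrho^2/(2\sigma^2)\le R\log N_*/16$. By Fano's inequality, every decoder errs with probability at least
$$
1-\frac{R\log N_*/16+\log2}{R\log N_*/4}\ge\frac12 .
$$
Squared error below $R\varrho^2/8$ would permit correct decoding. ∎

### Proofs of Corollaries 1 and 2

For Corollary 1, let $I$ be an interval of $h$ SNPs containing $j$. For $l\in I$, we have $\phi_j^2\le2\phi_l^2+2h\,\phi'J\phi$. Averaging over $l$ gives $\phi_j^2\le(2/h)\,\phi'A\phi$. So $\kappa\le2/h$ and $\nu^2\le3$.

For an interval $T$, the choice $\phi_j=(1-\operatorname{dist}(j,T)/h)_+$ gives $\operatorname{Cap}(T)\le|T|+4h$. Parts (a) and (b) now follow from Proposition 2 and Theorems 2 and 3. Part (c) is Theorem 4 with consecutive intervals of length $\ell$ and $N=\lfloor p/s\rfloor$.

For Corollary 2, we have $m+\log p\le\nu^2\le2(m+\log p)$, so (a) and (b) follow from Theorems 2 and 3. By Proposition 2, a matrix with at most $\lfloor d\rfloor$ nonzero rows belongs to both classes. Part (c) is Theorem 4 with $\ell=1$, $R=\lfloor d\rfloor$ and $N=\lfloor p/R\rfloor$. ∎
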